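# Overspecialization at Finite Size: An Exact Phase Diagram for Concept Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input-label relationship changes at test time, more training data can raise the test error of an optimally regularized model. Existing descriptions of this effect for anisotropic features rely on the thermodynamic limit. We prove its phase diagram at every finite sample size and dimension, for Bayes-optimal ridge regression with Gaussian features of arbitrary covariance. The underlying result is an exact law of spectral bias: the ratio of what one more example teaches about a high-variance feature to what it teaches about a low-variance feature never increases with sample size. Consequently, if a shift is weak on one side of a variance threshold and strong on the other, the learning curve turns at most once. Two explicit sums, independent of the noise level, determine its phase. When there is a best or a worst sample size, the thermodynamic limit predicts it to within 4.25 examples, whatever the dimension, spectrum and noise. No constant below 4 is possible.

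## 1 Learning curves under concept shift

A learner that sees more data becomes more specialized to its training task. If the task changes at test time, this can be harmful. Nguyen, Schwab and Ngampruetikorn [1] studied the effect for ridge regression in the thermodynamic limit. For isotropic features they found a transition between *weak* concept shift, where data help, and *strong* concept shift, where data hurt. For features on two variance scales they observed two further shapes. The risk has a valley when the shift affects low-variance features, and a peak when it affects high-variance ones. Their explanation is that high-variance features are learned first. They also reported that the asymptotic theory describes transformers solving regression problems in only 32 dimensions.

These findings raise a basic question. Is the order in which features are learned a property of large systems, or does it hold for each example in every finite problem? Concentration bounds do not settle this. Whether the next example helps depends on the sign of a one-sample difference, and near a turning point that difference is smaller than the approximation error.

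We show that the order is exact. Our contributions are the following.

1. We prove that the gains of different features from successive examples have a monotone likelihood ratio, for every covariance, dimension and sample size (Theorem 1).
2. We prove that the ratio of two gains lies between its thermodynamic predictions a few examples earlier and a few examples later (Theorem 2).
3. We deduce the finite-size phase diagram for every shift with one crossing along the spectrum, and locate the turning point with a nearly optimal absolute constant (Theorem 3).

## 2 Regression setting

**Data.** We observe $N$ independent pairs $(x,y)$ with
$$y=\beta^\top x+\xi,\qquad x\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2),\qquad \sigma^2>0 .$$
The task $\beta\in\mathbb R^P$ is random and independent of the inputs and the noise. After a linear change of coordinates we may assume
$$\mathbb E\,\beta\beta^\top=I,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_P),\qquad s_l>0 .$$
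We call the coordinates *modes*. Thus $s_l$ is the variance that mode $l$ contributes to the label.

At test time the inputs have second moment $\tilde\Sigma$ and the coefficients are $\tilde\beta$. The joint law of $(\beta,\tilde\beta)$ is arbitrary with finite second moments, and this pair is independent of the training inputs and noise.

**Model.** With $X\in\mathbb R^{P\times N}$ and $Y\in\mathbb R^N$ the training data, we use
$$\hat\beta=(XX^\top+\sigma^2I)^{-1}XY .$$
This ridge estimator is optimal in distribution among estimators linear in $Y$. It is the posterior mean when $\beta$ is Gaussian.

**Risk.** The learning curve is $R(N)=\mathbb E\,(\hat\beta-\tilde\beta)^\top\tilde\Sigma(\hat\beta-\tilde\beta)$. Put $Q=XX^\top(XX^\top+\sigma^2I)^{-1}$ and define
$$q_l(N)=\mathbb E\,Q_{ll},\qquad J_l(n)=q_l(n)-q_l(n-1).$$
We call $q_l$ the *learned fraction* of mode $l$, and $J_l(n)$ its *gain* from the $n$-th example. Gains are positive, by Eq. (6) below.

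We have $\mathbb E[\hat\beta\mid X,\beta,\tilde\beta]=Q\beta$ and $\mathbb E[\hat\beta\hat\beta^\top\mid X]=Q$. Also, $\mathbb EQ$ is diagonal by sign symmetry. Hence
$$R(N)=R(0)-\sum_l\omega_l\,q_l(N),\qquad \omega_l=2\,\mathbb E[\beta_l(\tilde\Sigma\tilde\beta)_l]-\tilde\Sigma_{ll}. \tag{1}$$
Modes of equal variance have equal $q_l$, so we replace the *shift profile* $\omega$ by its average on each eigenspace of $\Sigma$. For pure concept shift, $\tilde\Sigma=\Sigma$, and
$$\omega_l=s_l(2\rho_l-1),\qquad \rho_l=\mathbb E\,\beta_l\tilde\beta_l .$$

Pure concept shift with fixed coefficients is included when the squared norm of $\beta$ in each eigenspace equals the dimension of that eigenspace. Indeed, rotating $(\beta,\tilde\beta)$ at random within eigenspaces does not change the risk. The alignment $\rho_l$ is then the parameter $\kappa\cos\theta$ of [1] for that eigenspace.

## 3 Finite sample size and dimension

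We compare with the standard thermodynamic prediction [1–5]. Define
$$F_l(t)=\frac{s_lt}{1+s_lt},\qquad f_l(t)=F_l(t)\,(1-F_l(t)),\qquad \nu(t)=\sigma^2t+\sum_lF_l(t).$$
Let $\tau$ be the inverse function of $\nu$, with $\tau(u)=0$ for $u\le0$. The prediction replaces $q_l(N)$ by $F_l(\tau(N))$. The predicted ratio of the gains of modes $i$ and $k$ is therefore
$$r_{ik}(t)=\frac{s_i}{s_k}\left(\frac{1+s_kt}{1+s_it}\right)^2 ,$$
which equals $f_i(t)/f_k(t)$ for $t>0$ and is strictly decreasing if $s_i>s_k$.

### 3.1 Isotropic features

If all variances are equal, all modes share one increasing learned fraction. By Eq. (1), the risk is monotone, with direction given by the sign of $\sum_l\omega_l$. The threshold $\kappa\cos\theta=1/2$ of [1] is thus exact at finite size for an elementary reason. The difficulty lies in comparing modes of different variance.

### 3.2 Anisotropic features

**Theorem 1 (exact order of learning).** *For every $P$, $\Sigma$ and $\sigma^2>0$, and any two modes with $s_i>s_k$,*
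$$\frac{J_i(n+1)}{J_k(n+1)}\le\frac{J_i(n)}{J_k(n)}\qquad\text{for all } n\ge1 .$$

**Theorem 2 (timing).** *Under the same assumptions, for all $n\ge1$,*
$$r_{ik}\!\left(\tau\big(n+\tfrac{13}4\big)\right)\le\frac{J_i(n)}{J_k(n)}\le r_{ik}\!\left(\tau\big(n-\tfrac{17}4\big)\right).$$

Both proofs start from a positive double integral that represents $J_i(n)$ and $J_k(n)$ with a common weight (Appendix B). Theorem 1 then reduces to an inequality between four points on a line (Appendix C). Theorem 2 follows from two integrations by parts (Appendix D).

Theorem 1 has consequences even without shift. The mean squared error of $\hat\beta_l$ is $1-q_l(N)$. For $s_i>s_k$, the error ratio $(1-q_i(N))/(1-q_k(N))$ is nonincreasing in $N$. Moreover, the in-distribution risk $\sum_ls_l(1-q_l(N))$ is convex in $N$. Appendix A gives both deductions.

### 3.3 Phase diagram

Say that a shift has **one crossing** if the nonzero $\omega_l$, ordered by variance, change sign exactly once. With no sign change, the risk is monotone by Eq. (1).

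Every two-scale model has at most one crossing. So does every pure concept shift whose alignment $\rho_l$ is monotone in $s_l$. An example is the shift that preserves the features above a variance threshold and makes the others uninformative, the regression analogue of the image experiments in [1].

Define
$$S_0=\sum_l\omega_ls_l,\qquad S_\infty=\sum_l\frac{\omega_l}{s_l},\qquad \Phi(t)=\sum_l\frac{\omega_ls_l}{(1+s_lt)^2}.$$

**Theorem 3 (finite-size phase diagram).** *Suppose the shift has one crossing. For every $P$, $\Sigma$ and $\sigma^2>0$, the curve $R(0),R(1),R(2),\dots$ has the following shape.*

| Condition | Phase | Shape of $R$ |
|---|---|---|
| $S_0\ge0,\ S_\infty\ge0$ | weak | nonincreasing |
| $S_0\le0,\ S_\infty\le0$ | strong | nondecreasing |
| $S_0>0>S_\infty$ | valley | nonincreasing, then nondecreasing |
| $S_0<0<S_\infty$ | peak | nondecreasing, then nonincreasing |

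*In the last two phases, $\Phi$ has a unique positive zero $t^\circ$. Put $N^\circ=\nu(t^\circ)$. The minimum of the valley, or the maximum of the peak, is attained, and every sample size $N^*$ attaining it satisfies*
$$|N^*-N^\circ|\le\tfrac{17}4 . \tag{2}$$
*In particular, $N^*=0$ is possible only if $N^\circ\le17/4$. The constant in Eq. (2) cannot be replaced by any number below $4$.*

*Proof.* We use only Eq. (1). Negating $\omega$ if necessary, assume that the positive weights lie at the higher variances. Put
$$U(n)=\frac{\sum_{\omega_k<0}|\omega_k|J_k(n)}{\sum_{\omega_i>0}\omega_iJ_i(n)},\qquad
\mathcal U(t)=\frac{\sum_{\omega_k<0}|\omega_k|s_k(1+s_kt)^{-2}}{\sum_{\omega_i>0}\omega_is_i(1+s_it)^{-2}} .$$
The difference $R(n)-R(n-1)$ has the sign of $U(n)-1$.

Cross-multiply the inequalities of Theorems 1 and 2 and sum over pairs $(i,k)$ with weights $\omega_i|\omega_k|$. This shows that $U$ is nondecreasing and that
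$$\mathcal U\big(\tau(n-\tfrac{17}4)\big)\le U(n)\le\mathcal U\big(\tau(n+\tfrac{13}4)\big).$$
The function $\mathcal U$ is continuous and strictly increasing. The signs of $1-\mathcal U(0)$ and $1-\mathcal U(\infty)$ are those of $S_0$ and $S_\infty$.

If $S_\infty\ge0$, then $U(n)<1$ for all $n$. If $S_0\le0$, then $U(n)\ge1$ for all $n$. Otherwise $\mathcal U=1$ at a unique $t^\circ>0$. In that case $U(n)<1$ whenever $n+13/4<N^\circ$, and $U(n)>1$ whenever $n-17/4>N^\circ$. So $R$ has a minimizer. Any minimizer satisfies $U(N^*+1)\ge1$, and also $U(N^*)\le1$ unless $N^*=0$. This gives Eq. (2). The lower bound on the constant is proved in Appendix D. ∎

For pure concept shift, the phase is found by comparing two average alignments with $1/2$:
$$\frac{\sum_ls_l^2\rho_l}{\sum_ls_l^2}\qquad\text{and}\qquad\frac1P\sum_l\rho_l .$$
They determine the signs of $S_0$ and $S_\infty$, respectively. Neither the phase nor $t^\circ$ depends on the noise. Up to $17/4$ examples, the turning point is therefore an affine function of $\sigma^2$.

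Part of this survives when the penalty is not matched to the task. Fix any $\beta$ and $\tilde\beta$, take $\tilde\Sigma=\Sigma$, and replace $\sigma^2$ in the estimator and in $\nu$ by any constant positive penalty. The *gap* between shifted and in-distribution risk has the form (1), with $\omega_l=2s_l\beta_l(\tilde\beta_l-\beta_l)$. Theorem 3 applies to that gap.

## 4 In-context learning

For Gaussian tasks, $x^\top\hat\beta$ is the predictor that minimizes the pretraining loss of an in-context learner. Theorem 3 thus describes the best context length of an ideally trained model.

For example, take $P=32$ and $\sigma^2=0.5$, with sixteen modes of variance $1$ and sixteen of variance $0.1$. Reverse the signs of the low-variance coefficients at test time. Then $t^\circ\approx11.29$ and $N^\circ\approx28.8$. The exact risk has a single valley, and the best context contains between 25 and 33 examples.

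Now let an arbitrary predictor have in-distribution risk $\varepsilon_N$ above the Bayes risk. Its mean squared distance from the posterior mean is then $\varepsilon_N$. Under pure concept shift, the triangle inequality shows that its risk $R'(N)$ satisfies
$$\big|\sqrt{R'(N)}-\sqrt{R(N)}\big|\le\sqrt{\varepsilon_N}.$$
A well-trained model therefore stays close to a curve from Theorem 3, whatever its architecture.

## 5 Related works

The closest work is [1], which identified the four shapes in the thermodynamic limit. Patil, Du and Tibshirani [2] give general asymptotic formulas for ridge regression under shift. Their monotonicity theorem tunes the penalty to the test distribution, so it excludes overspecialization. Nakkiran et al. [6] prove finite-sample monotonicity in distribution for isotropic Gaussian features.

The prediction $F_l(\tau(N))$ goes back to the theory of Gaussian process learning curves [3]. Bordelon, Canatar and Pehlevan [4] derived the principle that high-variance modes are learned faster from approximate learning curves; see also [5]. In the thermodynamic formula, the order of the gains follows from the classical total positivity of the kernel $(1+st)^{-2}$ [7]. We know of no earlier proof for the true finite-sample gains.

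Nonasymptotic deterministic equivalents [8–10] control the *value* of the risk, with relative errors such as $\tilde O(N^{-1/2})$, under quantitative spectral conditions. Related bounds hold for expected random projections [11,12]. They cover more general designs than ours, but they do not count turning points. Near a nondegenerate extremum, a relative error $\epsilon$ locates the extremum only to within order $N\sqrt\epsilon$ samples.

Complex correlated Wishart matrices admit closed formulas for related quantities [13,14]. For real ones, Recher et al. [15] express the eigenvalue density through twofold integrals. Our integral is in that tradition, but it is derived directly, and its use rests on its positivity. The symmetrization in Appendix C follows the method of correlation inequalities [7,16]. The identities in Appendix D are of the kind known as loop equations in random matrix theory.

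## 6 Conclusion and outlook

For Bayes-optimal linear regression with Gaussian inputs, features are learned in order of variance at every step. Under a shift with one crossing, this leaves only the weak, strong, valley and peak phases. Finite size moves the turning point by at most $17/4$ examples.

The proofs require Gaussian inputs. For the full risk, they also require a penalty matched to the task covariance. This includes the structured penalty considered in [1], but not the scalar penalty with unmatched signal in its Figure 4. Finally, we do not bound the number of turning points of the finite-size curve when the shift has two or more crossings.

## Appendix A. Reduction to noiseless data

Write $X=\Sigma^{1/2}Z$, where $Z$ has independent standard Gaussian entries and rows $z_l^\top$. Then
$$q_l(N)=s_l\,\mathbb E\,z_l^\top G^{-1}z_l,\qquad G=\sigma^2I+Z^\top\Sigma Z .$$
This also makes sense for $\sigma=0$ and $N\le P$. In that case $Q$ is the orthogonal projection onto the span of the inputs, and $\nu=\sum_lF_l$.

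For $\sigma=0$, $s_i>s_k$ and $2\le n\le P-1$, Appendices B–D prove the following:
$$J_i(n+1)J_k(n)\le J_i(n)J_k(n+1)\qquad\text{if }n+1\le P-1, \tag{3}$$
$$J_i(n)/s_i\le J_k(n)/s_k, \tag{4}$$
and, for $t>0$,
$$\frac{J_i(n)}{f_i(t)}-\frac{J_k(n)}{f_k(t)}\ \begin{cases}\ge0&\text{if }\nu(t)\ge n+13/4,\\ \le0&\text{if }\nu(t)\le n-17/4 .\end{cases} \tag{5}$$

To deduce Theorems 1 and 2, form a noiseless *padded model*. It has the original modes, $M$ further modes of variance $\sigma^2/M$, and one mode of variance $\Lambda$ with Gaussian row $z_0$. Give it $N+1$ samples.

As $\Lambda\to\infty$, the inverse Gram matrix converges to the inverse of the compression of the remaining Gram matrix to $z_0^\perp$. Projected onto $z_0^\perp$, the other rows are independent standard Gaussian vectors in dimension $N$. As $M\to\infty$, the small modes contribute $\sigma^2I$, by the law of large numbers. Since $0\le Q_{ll}\le1$, bounded convergence gives, in this iterated limit,
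$$q_l^{\rm pad}(N+1)\to q_l(N),\qquad \nu^{\rm pad}(t)\to1+\nu(t)\quad(t>0).$$

Apply Eqs. (3)–(5) to the padded model at index $n+1\ge2$. Equation (3) gives Theorem 1. Equation (5) gives Theorem 2, first for $t$ satisfying the conditions strictly and then by continuity in $t$. Equation (4) supplies the upper bound when $n\le17/4$.

**The two consequences in §3.2.** Since $q_l(N)\to1$, we have $1-q_l(N)=\sum_{n>N}J_l(n)$. A monotone ratio of terms gives a monotone ratio of tail sums.

For convexity, note that the gains in the padded model sum to one. By Eq. (3), the mean of any nondecreasing function of the variance under these probability vectors is nonincreasing in $n$. Choose the function equal to $0$ on the small modes, $s_l$ on the original modes and $\max_ls_l$ on the large mode. The gain of the large mode tends to zero at indices $n+1\ge2$. Hence $\sum_ls_lJ_l(n)$ is nonincreasing.

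## Appendix B. A common integral for two gains

From now on $\sigma=0$ and $2\le n\le P-1$. The letters $x,y$ denote positive integration variables, and $\propto$ means equality up to a positive factor depending only on $n$. Let $e_m$ be the elementary symmetric polynomial of degree $m$, with $e_0=1$ and $e_{-1}=0$.

Fix modes $i\ne k$, and let $\mathcal S$ be the set of the other modes. Define
$$h_l(x)=\frac1{1+s_lx^2},\qquad W(x,y)=|x-y|\,(xy)^{n-1}\prod_{r=1}^P\sqrt{h_r(x)h_r(y)},$$
$$B_m(t)=\sum_{j\in\mathcal S}\frac{s_j\,e_{m-1}(\mathcal S\setminus j)}{1+s_jt},\qquad
\gamma_n(x)=\frac{(1+s_ix^2)(1+s_kx^2)B_{n-1}(x^2)}{x}.$$
Here $e_m$ of a set of modes is evaluated at their variances.

**Proposition 4.** *For both $l=i$ and $l=k$,*
$$J_l(n)\propto s_l\int_0^\infty\!\!\int_0^\infty W(x,y)\,\gamma_n(x)\,h_l(x)h_l(y)\,dx\,dy .$$

*Proof.* **Step 1: a change of variables on the sphere.** Take $n$ samples, and let $e$ be the last basis vector of $\mathbb R^n$. The block inverse formula, which is also valid with noise, gives
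$$J_l(n)=s_l\,\mathbb E\,\frac{(z_l^\top G^{-1}e)^2}{e^\top G^{-1}e}. \tag{6}$$
By rotation invariance, we may take $e$ uniform on the sphere. Substitute $e=Gu/|Gu|$, whose Jacobian is $\det G/|Gu|^n$. Using rotation invariance again, fix $u$ to be the first basis vector.

Write $Z=(w,Z')$, where $w$ is the first column. Put $m=n-1$ and
$$\alpha_1=w^\top\Sigma w,\qquad \alpha_2=w^\top\Sigma^2w,\qquad \Sigma_w=\Sigma-\frac{\Sigma ww^\top\Sigma}{\alpha_1},\qquad g=\frac{Z'^\top\Sigma w}{\sqrt{\alpha_2}} .$$
Given $w$, the vector $g$ is standard Gaussian in $\mathbb R^m$. Since $\det G=\alpha_1\det(Z'^\top\Sigma_wZ')$, we obtain
$$J_l(n)=s_l\,\mathbb E\Big[w_l^2\,\det(Z'^\top\Sigma_wZ')\,(\alpha_1^2+\alpha_2|g|^2)^{-n/2}\Big].$$

**Step 2: averaging the determinant.** Given $w$ and $g$, the mean of the determinant is an affine function of $\upsilon=|g|^2$. To see this, rotate $g$ onto the first axis. The determinant is then a quadratic form in the first column of $Z'$, and the term linear in $|g|$ has mean zero.

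By Cauchy–Binet, the value at $\upsilon=0$ is $m!$ times $e_m$ of the compression of $\Sigma$ to $(\Sigma w)^\perp$. The average over $g$, which is the value at $\upsilon=m$, is $m!\,e_m(\Sigma_w)$. The rank-one determinant formulas give these two elementary symmetric functions as
$$\frac1{\alpha_2}\sum_js_j^2w_j^2e_m^{(j)}\qquad\text{and}\qquad\frac1{\alpha_1}\sum_js_jw_j^2e_m^{(j)},$$
where $e_m^{(j)}$ is evaluated at all modes except $j$. Thus
$$J_l(n)\propto s_l\sum_js_je_m^{(j)}\,\mathbb E[w_l^2w_j^2\Psi_j],$$
$$\Psi_j=\mathbb E_{\upsilon\sim\chi_m^2}\Big[\Big(\frac{(m-\upsilon)s_j}{\alpha_2}+\frac{\upsilon}{\alpha_1}\Big)(\alpha_1^2+\alpha_2\upsilon)^{-n/2}\Big].$$

**Step 3: a positive integral.** The identity $\mathbb E[(m-\upsilon)\psi(\upsilon)]=-2\mathbb E[\upsilon\psi'(\upsilon)]$ gives
$$\Psi_j=\mathbb E\Big[\frac{\upsilon}{\alpha_1}(\alpha_1^2+\alpha_2\upsilon)^{-n/2}+ns_j\upsilon(\alpha_1^2+\alpha_2\upsilon)^{-n/2-1}\Big].$$
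Substitute $\upsilon=\alpha_1u$. With $D=\alpha_1+\alpha_2u$, use
$$D^{-n/2}+ns_jD^{-n/2-1}\propto\int_0^\infty v^{n/2-1}(1+s_jv)e^{-vD/2}\,dv .$$
The result is
$$\Psi_j\propto\alpha_1^{-1/2}\int_0^\infty\!\!\int_0^\infty u^{(n-1)/2}v^{n/2-1}(1+s_jv)\,e^{-[(u+v)\alpha_1+uv\alpha_2]/2}\,du\,dv .$$

Now set $u=te^{\phi}$ and $v=te^{-\phi}$. Use $\int_{\mathbb R}e^{\pm\phi/2-z\cosh\phi}d\phi=\sqrt{2\pi/z}\,e^{-z}$, followed by $\alpha_1^{-1}e^{-\alpha_1t}=\frac12\int_{2t}^\infty e^{-\alpha_1A/2}dA$. This gives
$$\Psi_j\propto\int_0^\infty dt\;t^{n-1}(1+s_jt)\int_{2t}^\infty dA\;e^{-(A\alpha_1+t^2\alpha_2)/2}.$$
With $D_r=1+As_r+t^2s_r^2$, the Gaussian average over $w$ is
$$\mathbb E\big[w_l^2w_j^2e^{-(A\alpha_1+t^2\alpha_2)/2}\big]=\frac{1+2\delta_{jl}}{D_lD_j}\prod_rD_r^{-1/2}.$$

Finally set $A=x^2+y^2$ and $t=xy$. The Jacobian is $2|x^2-y^2|$, and
$$D_r^{-1}=h_r(x)h_r(y),\qquad \frac{(x+y)(1+s_jxy)}{D_j}=xh_j(x)+yh_j(y).$$
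Symmetry in $x$ and $y$ yields
$$J_l(n)\propto s_l\iint W\,h_l(x)h_l(y)\sum_j(1+2\delta_{jl})\,s_je_{n-1}^{(j)}\,xh_j(x)\,dx\,dy . \tag{7}$$

**Step 4: removing the term $\delta_{jl}$.** Write $E_m=e_m(\mathcal S)$ and $\Pi=s_is_k$. For $l\in\{i,k\}$ we have $s_le_{n-1}^{(l)}=s_lE_{n-1}+\Pi E_{n-2}$. Therefore
$$2s_le_{n-1}^{(l)}\,xh_l(x)^2=\partial_x\big[(\Pi E_{n-2}x^2-E_{n-1})h_l(x)\big].$$
Integrate this term by parts, using
$$\partial_x\log W=\frac1{x-y}+\frac{n-1-\nu(x^2)}{x}.$$
The boundary terms are $O(x^{n-1})$ at zero and $O(x^{n-P})$ at infinity, so they vanish. All resulting integrals converge absolutely.

Against the symmetric weight $Wh_l(x)h_l(y)$, the function $1/(x-y)$ integrates to zero, and $x^2/(x-y)$ has the same integral as $x$. With $t=x^2$, the sum in Eq. (7) may therefore be replaced by $T(t)/x$, where
$$T(t)=t\sum_j\frac{s_je_{n-1}^{(j)}}{1+s_jt}+E_{n-1}\big(n-1-\nu(t)\big)-\Pi E_{n-2}\,t\,\big(n-\nu(t)\big).$$

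Let $\nu_{\mathcal S}=\sum_{j\in\mathcal S}F_j$. Separating the modes $i$ and $k$ in the sum gives
$$T=\big[tB_n+(n-1-\nu_{\mathcal S})E_{n-1}\big]+(s_i+s_k)\,tB_{n-1}+\Pi t\big[B_{n-2}+(\nu_{\mathcal S}-n+2)E_{n-2}\big].$$
For every $m\ge0$,
$$tB_{m+1}=\sum_{j\in\mathcal S}F_j\big(E_m-s_je_{m-1}(\mathcal S\setminus j)\big)=B_m+(\nu_{\mathcal S}-m)E_m .$$
The two brackets thus equal $B_{n-1}$ and $tB_{n-1}$. Hence $T=(1+s_it)(1+s_kt)B_{n-1}$, as claimed. ∎

Equation (4) follows at once, because $h_i\le h_k$.

## Appendix C. The four-point inequality

Let $\mathcal C$ be the class of functions
$$\gamma(x)=\frac{(1+px^2)(1+qx^2)}{x}\sum_j\frac{c_j}{1+s_jx^2},\qquad p>q>0,\quad c_j,s_j>0,$$
where the sum is finite and nonempty. The class is closed under $x\mapsto1/x$. Write $\zeta=x\gamma'/\gamma$. We need two properties.

**(P1)** $|\zeta|\le3$. This follows by differentiating the logarithm of each factor.

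**(P2)** If $\zeta(y)<-1$, then $x\gamma(x)\ge y\gamma(y)$ for all $x<y$. Indeed, in the variable $F=px^2/(1+px^2)$, the functions
$$\frac{1+px^2}{1+s_jx^2}=\frac1{1-F+Fs_j/p},\qquad 1+qx^2=\frac{1-(1-q/p)F}{1-F}$$
are log-convex. So $x\gamma$ is convex in $F$. If its derivative is negative at $y$, it is negative before $y$.

Call $\gamma,\gamma^+\in\mathcal C$ an *admissible pair* if $\varphi=\gamma^+/\gamma$ is nondecreasing and $\varphi/x^2$ is nonincreasing. Define
$$m(x,y)=|x-y|\big(\gamma(x)+\gamma(y)\big),\qquad L(x,y)=xy\,\frac{\gamma^+(x)+\gamma^+(y)}{\gamma(x)+\gamma(y)} .$$
The *inversion* of the pair is $\big(\gamma^+(1/x),\gamma(1/x)\big)$. It is admissible, and its function $L$ is $1/L(1/x,1/y)$.

**Lemma 5.** *For an admissible pair, $L$ is nondecreasing in each variable.*

*Proof.* By inversion, it suffices to treat the larger variable $y>x$. Put $\pi=\gamma(y)/(\gamma(x)+\gamma(y))$, and define $\pi^+$ and $\zeta^+$ from $\gamma^+$ in the same way. Since $\varphi$ is nondecreasing, $\pi^+\ge\pi$ and $\zeta^+\ge\zeta$. Hence
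$$y\,\partial_y\log L=1+\pi^+\zeta^+(y)-\pi\zeta(y)\ge1+(\pi^+-\pi)\,\zeta^+(y).$$
This is nonnegative if $\zeta^+(y)\ge-1$.

Otherwise (P2) gives $z:=\gamma^+(x)/\gamma^+(y)\ge y/x$. Then $\gamma(x)/\gamma(y)\le z(y/x)^2\le z^3$, and
$$\pi^+-\pi\le\frac1{1+z}-\frac1{1+z^3}=\frac{z^2-z}{1+z^3}\le\frac13 .$$
The last step holds because $1+z^3-3(z^2-z)=(z-1)^3+2$. Now apply (P1). ∎

Let $H(x)$ be a positive multiple of $(1+px^2)/(1+qx^2)$ with $p>q>0$. It is increasing and concave in $x^2$, and $1/H(1/x)$ is of the same type. Abbreviate $m_{ab}=m(a,b)$, $L_{ab}=L(a,b)$, $\gamma_a=\gamma(a)$, $H_a=H(a)$ and $H_{ab}=H_aH_b$.

**Lemma 6.** *For an admissible pair and $0<a<b<c<d$, put $M_1=m_{ab}m_{cd}$, $M_2=m_{ac}m_{bd}$ and $M_3=m_{ad}m_{bc}$. Then*
$$\begin{aligned}\Theta:={}&M_1(L_{cd}-L_{ab})(H_{cd}-H_{ab})+M_2(L_{bd}-L_{ac})(H_{bd}-H_{ac})\\&+M_3(L_{ad}-L_{bc})(H_{ad}-H_{bc})\ \ge\ 0 .\end{aligned}$$

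*Proof.* The first two terms are nonnegative by Lemma 5, so assume that the third is negative.

Inverting the pair and the four points, and replacing $H$ by $1/H(1/x)$, multiplies $\Theta$ by $(abcd)^{-2}(H_aH_bH_cH_d)^{-1}$. It also exchanges the two sign patterns that make the third term negative. We may therefore assume $H_{ad}>H_{bc}$ and $L_{ad}<L_{bc}$.

By monotonicity, $L_{bd}-L_{ac}\ge L_{bc}-L_{ad}$ and $H_{bd}-H_{ac}\ge H_{ad}-H_{bc}$. Thus
$$\Theta\ge M_1(L_{cd}-L_{ab})(H_{cd}-H_{ab})-(M_3-M_2)_+\,L_{bc}\,(H_{ad}-H_{bc}). \tag{8}$$
We compare the three factors in turn.

*The weights.* We have $(c-a)(d-b)\ge(d-a)(c-b)$ and
$$(\gamma_a+\gamma_d)(\gamma_b+\gamma_c)-(\gamma_a+\gamma_c)(\gamma_b+\gamma_d)=(\gamma_b-\gamma_a)(\gamma_d-\gamma_c).$$
By (P1),
$$\frac{|\gamma_b-\gamma_a|}{\gamma_a+\gamma_b}\le\frac{b^3-a^3}{b^3+a^3}\le\frac{2(b-a)}b,\qquad \frac{|\gamma_d-\gamma_c|}{\gamma_c+\gamma_d}\le\frac{d^3-c^3}{d^3+c^3}.$$
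Consequently
$$\frac{(M_3-M_2)_+}{M_1}\le\frac{2(d-a)(c-b)}{b}\cdot\frac{d^2+cd+c^2}{d^3+c^3}. \tag{9}$$

*The function $L$.* The ratio $L(x,y)/(xy)$ is an average of $\varphi(x)$ and $\varphi(y)$. So $L_{bc}\le bc\,\varphi(c)$ and $L_{cd}-L_{ab}\ge c(d-a)\varphi(c)$, which give
$$\frac{L_{bc}}{L_{cd}-L_{ab}}\le\frac b{d-a}. \tag{10}$$

*The function $H$.* We have $H_{ad}-H_{bc}\le H_b(H_d-H_c)$ and
$$H_{cd}-H_{ab}\ge H_cH_d-H_b^2\ge H_b(H_c+H_d-2H_b).$$
Concavity in $x^2$, and then $2b^2\le(c^2+d^2)\,b/c$, give
$$\frac{H_{ad}-H_{bc}}{H_{cd}-H_{ab}}\le\frac{d^2-c^2}{d^2+c^2-2b^2}\le\frac{c\,(d^2-c^2)}{(c-b)(d^2+c^2)}. \tag{11}$$

With $z=d/c$, the product of the bounds (9)–(11) is
$$\frac{2(z^3-1)}{(z^2-z+1)(z^2+1)} .$$
This is less than one, because the denominator minus the numerator equals
$$\Big(z^2-\frac{3z+1}2\Big)^2+\frac{3z^2-10z+11}4>0 .$$
So the right side of Eq. (8) is nonnegative. ∎

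**Proof of Eq. (3).** We first check that $(\gamma_n,\gamma_{n+1})$ is admissible. Both functions lie in $\mathcal C$, and $\varphi(x)=B_n(x^2)/B_{n-1}(x^2)$. Since $B_n(t)$ decreases and $tB_{n-1}(t)$ increases, $\varphi/x^2$ is nonincreasing.

Next, $-t\,\partial_t\log B_m$ is the mean of $F_j(t)$ under weights proportional to the terms of $B_m$. Passing from $B_{n-1}$ to $B_n$ multiplies the $j$-th weight by $e_{n-1}(\mathcal S\setminus j)/e_{n-2}(\mathcal S\setminus j)$. This multiplier is nonincreasing in $s_j$. Indeed, for $j\ne j'$ it equals
$$\frac{e_{n-1}+s_{j'}e_{n-2}}{e_{n-2}+s_{j'}e_{n-3}},$$
with the polynomials evaluated on $\mathcal S\setminus\{j,j'\}$. This expression is nondecreasing in $s_{j'}$, by Newton's inequality $e_{n-2}^2\ge e_{n-1}e_{n-3}$. The multiplier of $j'$ is the same expression at $s_j$. Hence the reweighting cannot raise the mean of $F_j$, and $\varphi$ is nondecreasing.

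Take $H=h_k/h_i$. Let $\langle\cdot\rangle$ denote integration in $x$ and $y$, each against the measure $x^{n-1}h_i(x)\prod_rh_r(x)^{1/2}dx$. After symmetrization, Proposition 4 reads
$$\frac{J_k(n)/s_k}{J_i(n)/s_i}=\frac{\langle mH(x)H(y)\rangle}{\langle m\rangle},\qquad
\frac{J_k(n+1)/s_k}{J_i(n+1)/s_i}=\frac{\langle mLH(x)H(y)\rangle}{\langle mL\rangle}.$$
Write
$$\langle mLH(x)H(y)\rangle\langle m\rangle-\langle mH(x)H(y)\rangle\langle mL\rangle$$
as a fourfold integral and order its variables. It equals $4\int_{a<b<c<d}\Theta$, which is nonnegative by Lemma 6. ∎

## Appendix D. Locating the turning point

Let $\mu$ be the finite positive measure
$$d\mu=W\gamma_n(x)\,h_i(x)h_i(y)h_k(x)h_k(y)\,dx\,dy .$$
Fix $t>0$, and put $\delta_1=x^2/t-1$, $\delta_2=y^2/t-1$ and $\chi=F_i(t)+F_k(t)\in(0,2)$. We have
$$1+s_lx^2=(1+s_lt)\big(1+F_l(t)\delta_1\big).$$
Proposition 4 therefore shows that $J_i(n)/f_i(t)-J_k(n)/f_k(t)$ is a positive multiple of
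$$-\mu[\delta_1+\delta_2+\chi\delta_1\delta_2]. \tag{12}$$

**Proof of Eq. (5).** Suppose $\nu(t)\ge n+13/4$. The expression (12) is affine in $\chi$, so it suffices to show
$$\mu[\delta_1+\delta_2]\le0,\qquad \mu[\delta_1+\delta_2+2\delta_1\delta_2]\le0 . \tag{13}$$

In the coordinates $(\log x,\log y)$, the density of $\mu$ is
$$\mathcal D=|x-y|\,x^{n-1}y^n\,B_{n-1}(x^2)\,h_i(y)h_k(y)\prod_r\sqrt{h_r(x)h_r(y)} .$$
Since $B_{n-1}$, $h_i$ and $h_k$ are decreasing,
$$x\partial_x\log\mathcal D\le\frac x{x-y}+n-1-\nu(x^2),\qquad y\partial_y\log\mathcal D\le\frac y{y-x}+n-\nu(y^2).$$

Integrate the divergence of $\mathcal D$ times each of the vector fields $(x^2,y^2)$ and $(x^2y^2,x^2y^2)$ in these coordinates. The density is locally Lipschitz. Each product vanishes at zero and decays at least as fast as $x^{n-P}$ and $y^{n-P-1}$ at infinity. Both integrals are therefore zero, and we obtain
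$$0\le\mu\big[x^2(n+2-\nu(x^2))+y^2(n+3-\nu(y^2))+xy\big],$$
$$0\le\mu\big[x^2y^2\,(2n+4-\nu(x^2)-\nu(y^2))\big].$$
Using $xy\le\frac54x^2+\frac15y^2$ and $\nu(t)\ge n+13/4$, these imply
$$0\le\mu\big[x^2(\nu(t)-\nu(x^2))+y^2(\nu(t)-\nu(y^2))\big],$$
$$0\le\mu\big[x^2y^2\,(2\nu(t)-\nu(x^2)-\nu(y^2))\big].$$

For every $u>0$,
$$u\big(\nu(t)-\nu(u)\big)=(t-u)\sum_rF_r(u)\big(1-F_r(t)\big)\le(t-u)\sum_rf_r(t).$$
Substituting $u=x^2$ and $u=y^2$ gives $\mu[\delta_1+\delta_2]\le0$ and $\mu[y^2\delta_1+x^2\delta_2]\le0$. These are the inequalities (13), so the first case of Eq. (5) holds.

For the second case, pass to orthogonal complements. The complement of the span of $N$ inputs with covariance $\Sigma$ is distributed as the span of $P-N$ inputs with covariance $\Sigma^{-1}$. The quantities of that model satisfy
$$\check J_l(P+1-n)=J_l(n),\qquad \check f_l(1/t)=f_l(t),\qquad \check\nu(1/t)=P-\nu(t),$$
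and the order of the variances is reversed. The condition $\check\nu(1/t)\ge P+1-n+13/4$ is exactly $\nu(t)\le n-17/4$. Applying the first case finishes the proof. ∎

**The constant in Theorem 3 is at least 4.** Take five modes of variance $1$ and two modes with $s_i=2\epsilon$ and $s_k=\epsilon$. Let $n=2$. As $\epsilon\downarrow0$, the measure $\mu$ increases to
$$5\,|x-y|\,y\,(1+x^2)^{-7/2}(1+y^2)^{-5/2}\,dx\,dy .$$
This limit has finite mass, but its integral of $y^2$ is infinite.

Fix $t>0$. Then $\chi\to0$, and
$$\delta_1+\delta_2+\chi\delta_1\delta_2\ge(1-\chi)\frac{x^2+y^2}t-2 .$$
So the expression (12) is negative for small $\epsilon$, that is, $J_i(2)/f_i(t)<J_k(2)/f_k(t)$. By bounded convergence, this strict inequality persists for small $\sigma^2>0$.

Choose $\omega_i=1/f_i(t)$, $\omega_k=-1/f_k(t)$, and all other weights zero. The pure concept shift $\tilde\beta_l=\rho_l\beta_l$ with $\rho_l=(1+\omega_l/s_l)/2$ realizes this profile. It lies in the valley phase, with $t^\circ=t$. We have $R(2)>R(1)$, so every minimizer satisfies $N^*\le1$. On the other hand, $N^\circ=\nu(t)\ge5t/(1+t)$. Letting $t\to\infty$ shows that no constant below $4$ can hold in Eq. (2). ∎
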